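# Optimal Significance Analysis of Partially Labeled Data with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before two classes are used for prediction, one should ask whether they differ at all. Lu and Qiao (2015) proposed the SigPal test for data in which only some labels are observed. They proved that its $p$-value tends to zero when the sample size is fixed, the covariance is known and diagonal, and the squared mean difference dominates the total noise variance. In this article, we determine, up to constants, the smallest detectable mean difference for every sample size, number of labels, dimension and covariance spectrum. It is attained by one test, which needs neither the covariance nor the class proportion and which controls the size in finite samples. For a fixed sample size we obtain a necessary and sufficient condition for consistency. We also determine when the labeled and unlabeled data together can detect a difference that neither detects alone. For balanced classes, this is possible exactly when the number of labels is much larger than $n^{1/4}$ and much smaller than $n^{1/2}$.

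## 1 Introduction

Class labels are often more expensive than covariates. A typical data set then has $n$ observations in dimension $d$, of which only $\ell$ are labeled. To test whether the classes differ, one can apply a two-sample test to the labeled observations. One can also drop the labels and apply a test for clustering, such as SigClust (Liu et al., 2008). SigPal (Lu and Qiao, 2015) was designed to use both kinds of information.

The consistency theorem for SigPal leaves three questions open. It does not say how to control the size when the covariance is unknown, or how small the class difference may be. Moreover, the number of labels does not enter its conditions, so it does not say what the labels contribute. We answer these questions for two Gaussian classes with a common covariance $\Sigma$ and mean difference $\mu$.

A toy example shows what can happen. Take balanced classes, $d=n$, $\ell\approx n^{3/8}$ and $\Sigma=\mathrm{diag}(\ell,1,\dots,1)$, with $\Sigma$ unknown to the analyst. A test that discards either the labels or the unlabeled observations needs $\|\mu\|^2$ of order $n^{1/8}$ to guarantee power. For our test, a large constant is enough.

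Section 2 reviews SigPal and the closest known results. Section 3 describes the test, and Section 4 states its properties. Section 5 concludes, and the appendix contains all proofs.

## 2 SigPal Test and Related Detection Results

### 2.1 SigPal Test

The cluster index (CI) of a partition into two groups is the ratio of the within-group sum of squares to the total sum of squares. SigPal completes the labels by a semi-supervised method and compares the resulting CI with CIs simulated from a fitted Gaussian distribution.

Theorem 2 of Lu and Qiao (2015) concerns a mixture with proportion $\eta$ and known covariance $D=\mathrm{diag}(\lambda_j)$. Put $D^*=\mathrm{diag}(\lambda_j+\eta(1-\eta)\mu_j^2)$. The theorem states that the $p$-value tends to zero for fixed $n\ge3$ and $d\to\infty$, provided both classes occur, the entries of $D^*$ are bounded, and
$$\|\mu\|^2\asymp d,\qquad \operatorname{tr}D=O(d^\beta),\ \beta<1,\qquad \sum_j\mu_j^2\lambda_j=O(d^\gamma),\ \gamma<2. \tag{1}$$
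The first condition is written there as $O(d)$, but the proof uses a positive limit of $\|\mu\|^2/d$. The proof evaluates the observed CI at the true classes and simulates from $N(0,D^*)$. We call the resulting quantity $p_{\rm LQ}$. The same paper reports that SigPal can be anti-conservative when the covariance is not diagonal.

### 2.2 Related Detection Results

For variants of SigClust, Kimes et al. (2017) prove consistency with spherical components of known variance, and Shen et al. (2024) work with low-dimensional scores from multidimensional scaling. Chakravarti et al. (2019) show that SigClust can be inconsistent in fixed dimension when a noise direction has large variance.

The closest optimality results treat the two extremes. With all labels observed, Blanchard and Fermanian (2023) obtain the rate $\|\mu\|^2\asymp\|\Sigma\|_F/n$ for classes of comparable size. With no labels, Verzelen and Arias-Castro (2017) obtain the signal-to-noise rate $(d/n)^{1/2}$ for known covariance. For unknown covariance they find the exponents $1/4$ and $1/3$ for balanced and unbalanced mixtures. Those rates are worst cases over $\Sigma$, and the worst case grows exponentially in $d/n$ when $d\gg n$. Our result gives the rate at each spectrum, including $d\gg n$, and for every number of labels.

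For classification with a spherical mixture, Ţifrea et al. (2023) show that semi-supervised learning cannot improve on both the supervised and the unsupervised rate. We show that such an improvement occurs in testing when the covariance is unknown and anisotropic.

## 3 Significance Analysis by Rotation

### 3.1 Background and Hypotheses

Let $n\ge3$, $d\ge1$ and $0\le\ell\le n$. The labels $y_i\in\{-1,1\}$ are independent with $P(y_i=1)=\eta$, and
$$x_i=m+\mathbf 1\{y_i=1\}\mu+\Sigma^{1/2}z_i,\qquad i=1,\dots,n,$$
where the $z_i$ are independent $N(0,I_d)$ vectors, independent of the labels. We observe all the $x_i$ and $y_1,\dots,y_\ell$. The hypotheses are

$H_0$: $\mu=0$, and

$H_1$: $\mu\ne0$.

The parameters $m$, $\eta$ and $\Sigma\neq0$ are unknown. We assume $\eta\in[\eta_0,1-\eta_0]$ for a fixed $\eta_0>0$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_j=0$ for $j>d$, and $\|\Sigma\|_F^2=\sum_j\lambda_j^2$.

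Let $\mathcal E$ be the event that both classes occur among the $n$ observations. Outside $\mathcal E$ there is no class difference in the sample to detect. Note that $P(\mathcal E^c)\le2(1-\eta_0)^n$.

Write $\kappa=|1-2\eta|$ for the imbalance, and define
$$r_x=\min\Big\{\Big(\frac xn\Big)^{1/4},\Big(\frac{x}{\kappa^2n}\Big)^{1/3}\Big\},\qquad h(\kappa)=\min\Big\{\frac{\ell^4}{n},\frac{\ell^6}{\kappa^4n^2}\Big\}.$$
The second entry of each minimum is omitted when $\kappa=0$.

### 3.2 Proposed Method

Let $H\subset\mathbb R^n$ be the space of vectors whose entries sum to zero, and let $N=n-1$ be its dimension. Let $X$ be the centered data matrix, and view $G=XX'$ as an operator on $H$. Denote its eigenvalues by $g_1\ge\dots\ge g_N$ and its orthonormal eigenvectors by $u_1,\dots,u_N$. Within each eigenspace, the basis is chosen uniformly at random.

The *contrast* of a partition into two groups is the unit vector $\pi\in H$, unique up to sign, that is constant on each group. Thus $1-\mathrm{CI}=\pi'G\pi/\operatorname{tr}G$. Let $v$ be the contrast of the labeled observations, extended by zeros and positive on class $1$. Set $v=0$ if the observed labels do not include both classes.

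Let $\hat\kappa=|\ell^{-1}\sum_{i\le\ell}y_i|$, with $\hat\kappa=0$ if $\ell=0$. Put
$$\hat k=\min\{N-1,\lfloor h(\hat\kappa)\rfloor\},\qquad w_j=(g_j-g_{\hat k+1})_+.$$
For $u\in\mathbb R^n$ with entries $u(i)$, put
$$\Delta(u)=\frac1n\sum_{i=1}^n e^{\mathrm i\sqrt n\,u(i)}-e^{-\|u\|^2/2}.$$

**Algorithm 1.** The test has three steps.

1. **Initialization:** compute
$$T_1=\max_\pi(\pi'u_1)^2,\qquad T_2=\sum_{j=1}^Nw_j(v'u_j)^2,$$
$$T_3=\max_{1\le k\le N}\sqrt{n/k}\ \sup\{|\Delta(u)|:u\in\mathrm{span}(u_1,\dots,u_k),\ \|u\|\le1\}.$$
2. **Simulation:** keep the eigenvalues and labels fixed. Replace $(u_j)$ by a uniformly distributed orthonormal basis of $H$, and recompute the statistics to obtain $T_1^*,T_2^*,T_3^*$.
3. **Testing:** let $p_i$ be the probability, under this simulation, that $T_i^*\ge T_i$. Report $p=\min\{1,3p_1,3p_2,3p_3\}$.

Here $1-T_1$ is the smallest CI of the first principal component scores. The statistic $T_2$ is the between-class sum of squares of the labeled data after the eigenvalues of the whole data set have been soft-thresholded. The statistic $T_3$ looks for non-normality among the leading scores.

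Calibration by rotation is classical (Läuter, 1996; Langsrud, 2005); see Wang (2027) for a recent use in two-sample testing. The supremum in $T_3$ is of the type used by Csörgő (1986), and tests of projections for mixtures appear in Verzelen and Arias-Castro (2017).

## 4 Theoretical Property

We begin with the size.

**Theorem 1.** *Under $H_0$, $P(p\le\alpha)\le\alpha$ for all $\alpha,n,\ell,d,m,\eta$ and $\Sigma$.*

The same holds if each $p_i$ is computed from $N_{Sim}$ draws as $(1+\#\{T_i^*\ge T_i\})/(1+N_{Sim})$.

To describe the power, let $k_*=\min\{n,\lfloor h(\kappa)\rfloor\}$ and
$$R_{n,\ell}(\Sigma)=\frac1\ell\Big(\sum_{j\le k_*}\lambda_j^2\Big)^{1/2}+\sum_{k_*<j\le n}\frac{r_j}{j}\lambda_j+\frac{\|\Sigma\|_F}{\max(\ell,\sqrt n)}. \tag{2}$$
The first term is zero when $k_*=0$. Our main result is that (2) is the smallest detectable order of $\|\mu\|^2$.

**Theorem 2.** *Let $\alpha,\delta\in(0,1)$. There are constants $0<c<C<\infty$, depending only on $\alpha,\delta,\eta_0$, such that the following hold for all $n,\ell,d$ and $\eta$.*

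*(a) For all $m$, $\Sigma$ and $\mu$ with $\|\mu\|^2\ge CR_{n,\ell}(\Sigma)$,*
$$P(\{p>\alpha\}\cap\mathcal E)\le\delta.$$

*(b) Fix any covariance $\Sigma_0\ne0$. Take any test, possibly depending on $\Sigma_0$ and $\eta$, whose rejection probability at $(m,\mu,\Sigma)=(0,0,\Sigma_0)$ is at most $\alpha$. Its power is at most $\alpha+\delta$ at some alternative with*
$$\tfrac12\Sigma_0\preceq\Sigma\preceq\Sigma_0,\qquad\|\mu\|^2\ge cR_{n,\ell}(\Sigma_0)\ge cR_{n,\ell}(\Sigma).$$

Thus Algorithm 1 matches, up to constants, the best test that is told the covariance within a factor of two. No logarithmic factor is lost.

The three terms in (2) correspond to three parts of the spectrum. In the first $k_*$ directions, the labels give the stronger evidence. In the following directions, the non-normality of the mixture does. The last term accounts for the accumulated noise of the remaining directions.

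For balanced classes, $k_*=\min\{n,\lfloor\ell^4/n\rfloor\}$ and $r_j/j=n^{-1/4}j^{-3/4}$. In particular, without labels,
$$R_{n,0}(\Sigma)=n^{-1/4}\sum_{j\le n}j^{-3/4}\lambda_j+n^{-1/2}\|\Sigma\|_F.$$
For $\Sigma=I_d$ this has order $(d/n)^{1/4}+(d/n)^{1/2}$. At the other end, $R_{n,\ell}\asymp\|\Sigma\|_F/\ell$ whenever $\ell\ge\sqrt n$, for any class proportion.

We next return to the asymptotic setting of Lu and Qiao (2015).

**Theorem 3.** *Fix $n\ge3$, $\ell$ and $\eta$, and let $d\to\infty$. Convergence is in probability conditional on $\mathcal E$.*

*(a) If $\|\mu\|^2/\|\Sigma\|_F\to\infty$, then $p\to0$.*

*(b) Suppose $\rho_d^2/\|\Sigma\|_F\not\to\infty$. For any sequence of valid $p$-values, even one that uses $\Sigma$, there are alternatives with covariance $\Sigma$ and $\|\mu\|=\rho_d$ along which it does not tend to zero.*

*(c) If $\Sigma=D$ is diagonal and $\|\mu\|^2/\|D^*\|_F\to\infty$, then $p_{\rm LQ}\to0$.*

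Under the covariance assumptions of Section 2.1, $\|D\|_F=O(d^{\beta/2})$. Part (a) therefore lowers the required signal from $\|\mu\|^2\asymp d$ to $\|\mu\|^2\gg d^{\beta/2}$, without knowledge of $D$. Part (c) improves the theorem for the original $p$-value as well: if $D^*$ has bounded entries, all of (1) can be replaced by $\|\mu\|^2\gg\sqrt d$.

Finally, we compare with tests that discard information. By Theorem 2, the best rate without the unlabeled observations is $R_{\ell,\ell}$, and the best rate without the labels is $R_{n,0}$.

**Theorem 4.** *For $3\le\ell\le n$, with absolute implied constants,*
$$\sup_{d,\Sigma}\frac{\min\{R_{\ell,\ell}(\Sigma),R_{n,0}(\Sigma)\}}{R_{n,\ell}(\Sigma)}\asymp\max\Big\{1,\min\Big(\ell r_1,\frac{\sqrt n}{\ell}\Big)\Big\}.$$
*If $1/r_1\le\ell<\sqrt n$, this order is attained for every $d\ge n$ by $\Sigma=\mathrm{diag}(\ell\sqrt{d/n},1,\dots,1)$.*

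For balanced classes, the gain is unbounded exactly when $n^{1/4}\ll\ell\ll n^{1/2}$, and its largest order is $n^{1/8}$. For fixed $\eta\ne1/2$, the range is $n^{1/3}\ll\ell\ll n^{1/2}$ and the largest order is $n^{1/12}$. Within these ranges, $T_2$ alone attains the rate in the displayed spiked model, as noted after the proof of Theorem 2(a).

## 5 Conclusion

We have found the detection rate for partially labeled Gaussian data at every covariance spectrum, together with a test that attains it and controls the size in finite samples. The result identifies when combining the two portions of the data improves on both.

We have not optimized the constants. Also, although $T_1$ and $T_2$ require only an eigendecomposition and a sort, $T_3$ involves a nonconvex maximization for which we claim no efficient algorithm. Approximating it by the same rule on observed and simulated data preserves the size, but our power bound uses the supremum. Davis et al. (2021) give evidence of computational barriers for mixtures with unknown covariance. The best rate attainable in polynomial time is a natural next question.

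## Appendix. Technical proofs

Unless stated otherwise, $c,C>0$ depend only on $\eta_0$ and may change between occurrences. Write $R=R_{n,\ell}(\Sigma)$, $\sigma^2=\eta(1-\eta)$ and $\varepsilon_i=(\mathbf 1\{y_i=1\}-\eta)/\sigma$. The variable $\varepsilon=\varepsilon_1$ is bounded by $C$, and its first four moments are $0$, $1$, $c_3=(1-2\eta)/\sigma$ and $1+c_3^2$.

We use the following standard facts.

* **(F1)** If $a_i\ge0$ and the $z_i$ are independent $N(0,1)$, then $|\sum a_i(z_i^2-1)|\le2\|a\|_2\sqrt x+2\|a\|_\infty x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000, Lemma 1).
* **(F2)** For $k\le N$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
* **(F3)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Lx$ with probability at most $e^{-x^2/2}$.
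* **(F4)** If $\zeta$ is uniform on the unit sphere of $\mathbb R^k$ and $A$ is symmetric, then $\zeta'A\zeta$ has mean $\operatorname{tr}A/k$ and variance $2\|A-(\operatorname{tr}A/k)I\|_F^2/\{k(k+2)\}$.

### Proof of Theorem 1

Under $H_0$, $X$ is independent of the labels, and $QX$ has the law of $X$ for every orthogonal map $Q$ of $H$. Given the eigenvalues and labels, $(u_j)$ is therefore a uniform orthonormal basis. Each $p_i$ is thus a valid conditional $p$-value, and a union bound finishes the proof. The version with $N_{Sim}$ draws follows by exchangeability. ∎

### Two lemmas

Let $\psi(q)=\max(q^4,\kappa^2q^3)$, so that $\psi(r_x)=x/n$. For $x\le x'$,
$$(x'/x)^{1/4}\le r_{x'}/r_x\le(x'/x)^{1/3}.$$
Hence $r_x/\sqrt x$ and $r_x/x$ decrease. With $r_0=0$, we obtain for integers $j,k\ge1$
$$\sum_{i\le k}\frac{r_i}i\le4r_k,\qquad\sum_{i>k}\frac{r_i^2}{i^2}\le\frac{3r_k^2}k,\qquad r_j-r_{j-1}\le\frac{r_j}j. \tag{3}$$
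Also $r_n\le1$ and $n^{-1/3}\le r_1\le n^{-1/4}$.

Let $F(k)$ be the sum of the first two terms in (2), with $k$ in place of $k_*$. Define
$$R_0=\max\Big\{\sum_{j\le n}\lambda_js_j:\ 0\le s_j\le r_j/j,\ \ \ell^2\sum_js_j^2\le1\Big\}.$$

**Lemma 1.** *We have $R_0\le F(k_*)\le3R_0$. Suppose further that $\ell\ge1$, $A\ge1$, $A^{-4}\le h'/h(\kappa)\le A^4$ and $k=\min(n,\lfloor h'\rfloor)$. Then $F(k)\le3AR_0$, and $r_{k+1}\le A\sqrt{k+1}/\ell$ if $k<n$.*

*Proof.* If $\ell=0$, then $k_*=0$ and $F(0)=R_0$. Let $\ell\ge1$. The Cauchy–Schwarz inequality gives $R_0\le F(k_*)$.

The function $r_x/\sqrt x$ equals $1/\ell$ at $x=h(\kappa)$. Its value at $h'$ therefore lies in $[1/(A\ell),A/\ell]$. Monotonicity gives the bound on $r_{k+1}$, and gives $r_j/j\ge1/(A\ell\sqrt j)$ for $j\le k$.

If $k\ge1$, take $s_j=\lambda_j/\{A\ell(\sum_{i\le k}\lambda_i^2)^{1/2}\}$ for $j\le k$, and zero otherwise. This is feasible because $s_j\le1/(A\ell\sqrt j)$. So the first term of $F(k)$ is at most $AR_0$.

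If $k<n$, (3) gives $\sum_{j>k}r_j^2/j^2\le4r_{k+1}^2/(k+1)\le4A^2/\ell^2$. Thus $s_j=\mathbf 1\{j>k\}r_j/(2Aj)$ is feasible, and the second term is at most $2AR_0$. Taking $A=1$ gives $F(k_*)\le3R_0$. ∎

**Lemma 2.** *For all $n$ and $L>0$, $P(T_3^*>11+3L)\le4\sum_{k\ge1}e^{-L^2k/2}$.*

*Proof.* Let $Z_k$ consist of the first $k$ columns of an $n\times N$ standard Gaussian matrix, and let $\Pi$ project onto $H$. The simulated subspaces can be realized as the ranges of the isometries $V_k=\Pi Z_k(Z_k'\Pi Z_k)^{-1/2}$.

The norm of $(I-\Pi)Z_k$ is that of a standard Gaussian vector in $\mathbb R^k$. By (F2) and (F3), with probability at least $1-3e^{-x^2/2}$,
$$\|V_k-Z_k/\sqrt n\|\le(2\sqrt k+1+2x)/\sqrt n.$$

Let $z_1,\dots,z_n$ be the rows of $Z_k$, and put
$$J_k=\sup_{\|\theta\|\le1}\Big|\frac1n\sum_ie^{\mathrm i\theta'z_i}-e^{-\|\theta\|^2/2}\Big|.$$
Apply symmetrization and the contraction inequality to $\cos-1$ and to $\sin$. This gives $EJ_k\le8E\|n^{-1}\sum z_i\|\le8\sqrt{k/n}$. Since $J_k$ is $n^{-1/2}$-Lipschitz in $Z_k$, (F3) gives $J_k\le(8\sqrt k+x)/\sqrt n$ with probability at least $1-e^{-x^2/2}$.

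The map $u\mapsto n^{-1}\sum_ie^{\mathrm i\sqrt n u(i)}$ is 1-Lipschitz. On these events, therefore,
$$\sup_{\|\theta\|\le1}|\Delta(V_k\theta)|\le(11\sqrt k+3x)/\sqrt n.$$
Take $x=L\sqrt k$ and sum the failure probabilities over $k$. ∎

### Proof of Theorem 2(a)

If the claim fails, there is a sequence of parameter values with $\|\mu\|^2/R\to\infty$ and $P(\{p>\alpha\}\cap\mathcal E)>\delta$. After passing to a subsequence, one of the three cases below holds throughout. In each we show that this probability tends to zero. All stochastic orders refer to this sequence.

Condition on labels in $\mathcal E$, with class sizes $n_1,n_2$. Let $e$ be the contrast of the true classes, positive on class $1$. Put $B=n_1n_2\|\mu\|^2/n$ and $\bar\mu=\mu/\|\mu\|$. In an orthonormal basis of $H$ we have $X=\sqrt B\,e\bar\mu'+Z\Sigma^{1/2}$, with $Z$ standard Gaussian. Hence
$$G=(\operatorname{tr}\Sigma)I+Bee'+\sqrt B(ef'+fe')+\Xi, \tag{4}$$
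where $f=Z\Sigma^{1/2}\bar\mu$ and $\Xi=Z\Sigma Z'-(\operatorname{tr}\Sigma)I$. The covariance of $f$ is at most $\lambda_1I$. For each fixed unit vector $u$,
$$E(u'\Xi u)^2=2\|\Sigma\|_F^2,\qquad E(\operatorname{tr}\Xi)^2=2N\|\Sigma\|_F^2,\qquad E\|\Xi\|_F^2=N(N+1)\|\Sigma\|_F^2.$$

Direct calculation gives $v'e=\sqrt\tau$, where $\tau$ is the centered sum of squares of the observed labels divided by that of all labels. With probability tending to one, $B\asymp n\|\mu\|^2$ if $n\to\infty$, and $\tau\asymp\ell/n$ if $\ell\to\infty$. We work on these events when they apply.

Put $\bar w=N^{-1}\sum w_j$. If $v\ne0$ and $T_2>\bar w$, then (F4) and Chebyshev's inequality give
$$p_2\le\frac{2\sum_j(w_j-\bar w)^2}{N^2(T_2-\bar w)^2}. \tag{5}$$

**Case 1: $n$ is constant.** Since $R\ge\|\Sigma\|_F/n$, we have $\|\Sigma\|_F=o(B)$. By (4), $\{G-(\operatorname{tr}\Sigma)I\}/B-ee'\to0$ in probability. Thus $T_1\ge(e'u_1)^2\to1$. There are finitely many contrasts and $N\ge2$, so $T_1^*<1$ almost surely. Its law depends only on $n$, and hence $p_1\to0$.

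**Case 2: $n\to\infty$ and $\ell\ge\sqrt n$.** Here $\hat k=N-1$, so $w_j=g_j-g_N$. Also $N\tau\to\infty$ and $B\tau\asymp\ell\|\mu\|^2\gg\|\Sigma\|_F$. By (4),
$$T_2-\bar w=v'Gv-\frac{\operatorname{tr}G}N=B\Big(\tau-\frac1N\Big)+O_P\big(\sqrt{B\tau\lambda_1}+\|\Sigma\|_F\big)=B\tau(1+o_P(1)),$$
$$\Big(\sum_j(w_j-\bar w)^2\Big)^{1/2}\le\|G-(\operatorname{tr}\Sigma)I\|_F=O_P(B+N\|\Sigma\|_F)=o_P(NB\tau).$$
Now (5) gives $p_2\to0$.

**Case 3: $n\to\infty$ and $\ell<\sqrt n$.** We show that either the leading eigenvectors carry enough of $e$ for $T_3$ to reject, or the signal is concentrated where $T_2$ detects it. Write $k=\hat k$ and $t=\|\Sigma\|_F/\sqrt n\le R$. Since $\ell^4/n<N$, we have $k=\lfloor h(\hat\kappa)\rfloor\le\ell^2$.

*Step 1: the estimated cutoff.* Pass to a further subsequence on which either $\ell^4<n$ always or $\ell^4\ge n$ always. In the first situation, $k=k_*=0$.

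In the second, $\ell\to\infty$ and $\kappa_0:=(\ell^2/n)^{1/4}\ge\ell^{-1/2}$. Thus $A:=1+|\hat\kappa-\kappa|/\kappa_0=O_P(1)$. Since $h(\kappa)=\ell^6/\{n^2\max(\kappa,\kappa_0)^4\}$, Lemma 1 applies with this $A$ and $h'=h(\hat\kappa)$. For $k\ge1$ it gives $\lambda_kr_{k+1}\le A\sqrt{2k}\,\lambda_k/\ell\le\sqrt2AF(k)$. In both situations, therefore,
$$F(k)=O_P(R),\qquad\mathbf 1\{k\ge1\}\lambda_kr_{k+1}=O_P(R). \tag{6}$$

*Step 2: the sample eigenvalues.* Put $b_j=(g_j-\operatorname{tr}\Sigma)_+/n$. We claim that, with probability tending to one,
$$b_1\le C(\|\mu\|^2+\lambda_1+t),\qquad b_{j+1}\le C(\lambda_j+t)\quad(1\le j<N),\qquad g_N\ge\operatorname{tr}\Sigma-Cnt. \tag{7}$$

Let $\tilde\Sigma=\Sigma^{1/2}(I-\bar\mu\bar\mu')\Sigma^{1/2}$. Its eigenvalues satisfy $\tilde\lambda_i\le\lambda_i$, and $\operatorname{tr}\tilde\Sigma\ge\operatorname{tr}\Sigma-\lambda_1$. We can write
$$G=(\sqrt Be+f)(\sqrt Be+f)'+G_1,\qquad G_j=\sum_{i\ge j}\tilde\lambda_iz^{(i)}z^{(i)\prime},$$
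where the $z^{(i)}$ are independent standard Gaussian vectors in $H$.

Take a $1/4$-net of the unit sphere with at most $9^N$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net. By (F1) with $x=3N$, outside an event of probability at most $2N9^Ne^{-3N}\to0$,
$$\Big\|G_j-\Big(\sum_{i\ge j}\tilde\lambda_i\Big)I\Big\|\le Cn(\lambda_j+t)\qquad\text{for all }j\le N.$$

The first bound in (7) follows from $g_1\le2B+2\|f\|^2+\|G_1\|$. The matrix $G-G_j$ is positive semidefinite of rank at most $j$, so $g_{j+1}\le\|G_j\|$, which gives the second. The third follows from $G\succeq G_N$, together with $\lambda_N\le2t$ and $\sum_{i<N}\lambda_i\le nt$.

*Step 3: the dichotomy.* Define
$$a_j=u_j'e,\qquad q_j=\sum_{i\le j}a_i^2,\qquad M=\max_{j\le N}\frac{q_j}{r_j},\qquad S=\sum_jw_ja_j^2.$$
Since $\|\Sigma\|_F=o(B)$, (4) gives $\sum_j(g_j-\operatorname{tr}\Sigma)a_j^2=B(1+o_P(1))$. Moreover, $g_j-\operatorname{tr}\Sigma\le w_j+nb_{\max(j,k+1)}$. Thus
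$$B(1+o_P(1))\le S+n\sum_jb_{\max(j,k+1)}a_j^2. \tag{8}$$
The coefficients in the last sum are nonnegative and nonincreasing. Summation by parts, $q_j\le Mr_j$ and (3) bound that sum by
$$M\Big(b_{k+1}r_{k+1}+\sum_{k+1<j\le N}b_j\frac{r_j}j\Big). \tag{9}$$

By (3) and (7), the sum in (9) is at most $C(F(k)+t)=O_P(R)$. If $k\ge1$, then $b_{k+1}r_{k+1}=O_P(R)$ by (6) and (7). If $k=0$, then $b_1r_1\le C(n^{-1/4}\|\mu\|^2+F(k)+t)$. The bracket in (9) is therefore $o_P(\|\mu\|^2)$. For every fixed $L$, (8) now gives
$$P(M\le L,\ S<B/2)\to0. \tag{10}$$

The next two steps use a symmetry. Write $U=(u_1,\dots,u_N)$. Given the labels, the law of $(g,U)$ is unchanged by $U\mapsto QU$ for any orthogonal map $Q$ of $H$ that fixes $e$. This operation also preserves $a=U'e$. We may therefore apply an independent, uniformly distributed $Q$ of this kind without changing any joint law.

*Step 4: large $M$.* Let $j$ be the first index attaining $M$, and put $q=q_j>0$. The unit vector $u=q^{-1/2}\sum_{i\le j}a_iu_i$ satisfies $u'e=\sqrt q$. By the symmetry,
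$$u=\sqrt q\,e+\sqrt{1-q}\,\omega,$$
where, given $(y,g,a)$, $\omega$ is uniform on the unit sphere of $H\cap e^\perp$.

Represent $\omega$ as the normalized projection of an independent $z\sim N(0,I_n)$. Then $\|\omega-z/\sqrt n\|$ and $\|e-(\varepsilon_i)_{i\le n}/\sqrt n\|$ are both $O_P(n^{-1/2})$. For a constant $s_0\in(0,1]$, the Lipschitz property in Lemma 2 gives
$$\Delta(s_0u)=\frac1n\sum_ie^{\mathrm is_0(\sqrt q\,\varepsilon_i+\sqrt{1-q}\,z_i)}-e^{-s_0^2/2}+O_P(n^{-1/2}).$$
Given $(y,q)$, the average has variance at most $1/n$. Also, $n^{-1}\sum_ie^{\mathrm ix\varepsilon_i}$ differs from $\varphi(x)=Ee^{\mathrm ix\varepsilon}$ by at most twice the error in the sample class proportion, for every $x$. Hence, with $x=s_0\sqrt q$,
$$\Delta(s_0u)=e^{-s_0^2/2}\{e^{x^2/2}\varphi(x)-1\}+O_P(n^{-1/2}).$$

Uniformly in $\eta$, Taylor expansion gives
$$e^{x^2/2}\varphi(x)-1=-\mathrm ic_3x^3/6+(c_3^2-2)x^4/24+O(x^5).$$
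One leading term is imaginary and the other is real. Either $|c_3|\ge1$ or $|c_3^2-2|\ge1$, and always $|c_3|\ge\kappa$. We can thus choose $s_0$, depending only on $\eta_0$, so that the modulus is at least $c(\kappa x^3+x^4)$ on $[0,s_0]$. Consequently,
$$|\Delta(s_0u)|\ge c\sqrt{\psi(q)}-O_P(n^{-1/2}).$$

If $M\ge1$, then $\psi(q)=\psi(Mr_j)\ge M^3j/n$, so $T_3\ge cM^{3/2}-O_P(1)$. By Lemma 2,
$$\lim_{L\to\infty}\limsup P(M>L,\ p_3>\alpha/3)=0. \tag{11}$$

*Step 5: large $S$.* The event $S\ge B/2$ requires $k\ge1$, so we may assume $\ell\to\infty$. By (7), $w_j\le n(b_j+Ct)$ for $j\le k$, and the other weights vanish. Using $\sqrt k\le\ell$, we get
$$\frac{\|w\|}{n\ell}\le C\Big(\frac{\|\mu\|^2}\ell+F(k)+t\Big)=o_P(\|\mu\|^2).$$
Hence $K:=N\tau S/\|w\|$ tends to infinity in probability on the event $S\ge B/2$.

By the symmetry, $U'v=\sqrt\tau\,a+\sqrt{1-\tau}\,\zeta$, where, given $(y,g,a)$, $\zeta$ is uniform on the unit sphere of $a^\perp$. With $W=\mathrm{diag}(w)$,
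$$T_2=\tau S+2\sqrt{\tau(1-\tau)}\,a'W\zeta+(1-\tau)\zeta'W\zeta.$$
Conditionally, (F4) gives
$$E(a'W\zeta)^2\le\frac{\|w\|S}{N-1},\qquad E\,\zeta'W\zeta=\frac{N\bar w-S}{N-1}\ge\bar w-\frac{\|w\|}{N-1},\qquad\operatorname{Var}(\zeta'W\zeta)\le\frac{2\|w\|^2}{(N-1)^2}.$$
Furthermore, $\tau\bar w\le\tau\sqrt k\|w\|/N\le C\|w\|/N$, because $\tau\sqrt k\le C\ell^2/n$. It follows that
$$N(T_2-\bar w)/\|w\|\ge K-O_P(1+\sqrt K).$$
Since $\sum_j(w_j-\bar w)^2\le\|w\|^2$, (5) yields $P(S\ge B/2,\ p_2>\alpha/3)\to0$. Together with (10) and (11), this proves $P(p>\alpha)\to0$. ∎

*Remark.* In the spiked model of Theorem 4 with $\ell r_1\to\infty$, we have $h(\kappa)\to\infty$, so $P(k\ge2)\to1$. The last sum in (8) is then at most $b_{k+1}\le C(1+t)=O(R)$, whatever the value of $M$. Thus $P(S\ge B/2)\to1$, and Step 5 shows that $T_2$ alone suffices.

### Proof of Theorem 2(b)

Assume without loss of generality that $\Sigma_0=\mathrm{diag}(\lambda_j)$, and generate $x_i=\Sigma_0^{1/2}\tilde x_i$. It suffices to treat tests that observe the $\tilde x_i$. Under the null, these are standard Gaussian and independent of the labels.

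We construct two priors on alternatives. For each, the chi-squared divergence $\chi^2$ of the averaged law from the null will tend to zero uniformly as a parameter $c_0\le1/8$ tends to zero. The average power is at most $\alpha+\sqrt{\chi^2}$, so the power is at most $\alpha+\delta$ somewhere in the support when $c_0$ is small.

Both priors take $\nu_j=\xi_j\sqrt{c_0s_j}$, with independent uniform signs $\xi_j$. For independent copies $\nu,\tilde\nu$, the overlap $T=\nu'\tilde\nu$ has the law of $c_0V$, where $V=\sum_js_j\xi_j$. Let $\tilde\varepsilon$ be an independent copy of $\varepsilon$.

*First prior.* Let $(s_j)$ attain $R_0$, with $s_j=0$ for $j>\min(n,d)$. By (3), $\|\nu\|^2\le4c_0\le1/2$. Following the covariance compensation of Verzelen and Arias-Castro (2017), set
$$\tilde x_i=\varepsilon_i\nu+(I-\nu\nu')^{1/2}z_i.$$
This is an alternative with $\Sigma_0/2\preceq\Sigma\preceq\Sigma_0$ and $\|\mu\|^2=c_0R_0/\sigma^2\ge4c_0R_0$.

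Mehler's formula, with the probabilists' Hermite polynomials, is
$$\mathcal K_\rho(a,b):=\frac{1}{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)}\Big\}=\sum_{j\ge0}\frac{\rho^j}{j!}\mathrm{He}_j(a)\mathrm{He}_j(b).$$
Given $\varepsilon$, the likelihood ratio of one observation is $\mathcal K_{\|\nu\|}(\varepsilon,\nu'\tilde x/\|\nu\|)$. By Hermite orthogonality, the null inner product of the ratios for $(\nu,\varepsilon)$ and $(\tilde\nu,\tilde\varepsilon)$ is $\mathcal K_T(\varepsilon,\tilde\varepsilon)$. Therefore
$$1+\chi^2=E_T\Big[\{E\mathcal K_T(\varepsilon,\varepsilon)\}^{\ell}\{E\mathcal K_T(\varepsilon,\tilde\varepsilon)\}^{n-\ell}\Big]. \tag{12}$$
The expectations of $\mathrm{He}_1(\varepsilon),\mathrm{He}_2(\varepsilon),\mathrm{He}_3(\varepsilon)$ are $0,0,c_3$. Since $|T|\le1/2$ and $\varepsilon$ is bounded, Taylor expansion gives
$$E\mathcal K_T(\varepsilon,\varepsilon)\le1+C|T|,\qquad E\mathcal K_T(\varepsilon,\tilde\varepsilon)=1+c_3^2T^3/6+O(T^4)\le1+C\psi(|T|).$$
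Hence $1+\chi^2\le Ee^{Cc_0Y}$, where $Y=\ell|V|+n\psi(|V|)$.

Hoeffding's inequality gives $P(\ell|V|>x)\le2e^{-x^2/2}$. For the other term, split $V$ at an integer $k\ge1$, as in Montgomery-Smith (1990). By (3), the first $k$ terms total at most $4r_k$ in absolute value, and $\sum_{j>k}s_j^2\le3r_k^2/k$. Thus $P(|V|>7r_k)\le2e^{-k}$, which implies
$$P\{n\psi(|V|)>7^4k\}\le2e^{-k}.$$
So $Y$ has an exponential tail with absolute constants, and $\chi^2\to0$ uniformly as $c_0\to0$.

*Second prior.* Take $s_j=\lambda_j/\{\|\Sigma_0\|_F\max(\ell,\sqrt n)\}$ for $j\le d$, and set $\tilde x_i=\varepsilon_i\nu+z_i$. Then $\Sigma=\Sigma_0$ and $\|\mu\|^2\ge4c_0\|\Sigma_0\|_F/\max(\ell,\sqrt n)$.

Formula (12) holds with $e^{Tab}$ in place of $\mathcal K_T(a,b)$. We have $Ee^{T\varepsilon^2}\le e^{C|T|}$, and Hoeffding's lemma gives $Ee^{T\varepsilon\tilde\varepsilon}\le e^{CT^2}$. Hence
$$1+\chi^2\le E\exp\{Cc_0(\ell|V|+nV^2)\}.$$
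Since $\sum s_j^2=1/\max(\ell^2,n)$, the variable $\ell|V|+nV^2$ has an exponential tail with absolute constants. Again $\chi^2\to0$ uniformly.

By Lemma 1, $R_{n,\ell}(\Sigma_0)\le3R_0+\|\Sigma_0\|_F/\max(\ell,\sqrt n)$. One of the two priors therefore has $\|\mu\|^2\ge c_0R_{n,\ell}(\Sigma_0)$. Finally, (2) is nondecreasing in each eigenvalue, so $R_{n,\ell}(\Sigma_0)\ge R_{n,\ell}(\Sigma)$. ∎

### Proof of Theorem 3

Part (a) is Case 1 in the proof of Theorem 2(a).

For (b), pass to a subsequence on which $\rho_d^2/\|\Sigma\|_F$ is bounded. Use the second prior with $\nu_j^2=\sigma^2\rho_d^2\lambda_j/\|\Sigma\|_F^2$, so that $\|\mu\|=\rho_d$. Since $\sum\nu_j^4$ is bounded and $n$ is fixed, $1+\chi^2\le Ee^{Cn|T|}\le C'$ for some constant $C'$.

By the Cauchy–Schwarz inequality, any valid $p$-value is at most $\alpha$ with average probability at most $\sqrt{C'\alpha}$. Choose $\alpha>0$ so that this is at most $P(\mathcal E)/2$. For some $\mu$ in the support, the $p$-value then exceeds $\alpha$ with conditional probability at least $1/2$.

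For (c), we have $\|D\|_F\le\|D^*\|_F=o(B)$ and $\operatorname{tr}D^*=\operatorname{tr}D+\sigma^2\|\mu\|^2$. By (4), the observed index satisfies
$$1-\mathrm{CI}-\frac1N=\frac{B(1-1/N+o_P(1))}{N\operatorname{tr}D+B(1+o_P(1))}\ge c'\frac{\|\mu\|^2}{\operatorname{tr}D^*}$$
with probability tending to one, where $c'>0$ depends on $n$ and $\eta$. The simulated Gram matrix is $(\operatorname{tr}D^*)I+O_P(\|D^*\|_F)$. Hence, simultaneously for all partitions,
$$1-\mathrm{CI}^*-1/N=o_P(\|\mu\|^2/\operatorname{tr}D^*).$$
Thus $p_{\rm LQ}\to0$, whichever rule assigns the simulated classes. ∎

### Proof of Theorem 4

From (2), $\|\Sigma\|_F/\ell\le R_{\ell,\ell}\le2\|\Sigma\|_F/\ell$. Hence $R_{\ell,\ell}\le2\max(1,\sqrt n/\ell)R_{n,\ell}$.

By (3), $\sum_jr_j^2/j^2\le4r_1^2$, so
$$\sum_{j\le k_*}\lambda_j\frac{r_j}j\le2r_1\Big(\sum_{j\le k_*}\lambda_j^2\Big)^{1/2}.$$
For $\ell<\sqrt n$, this gives $R_{n,0}\le2\max(1,\ell r_1)R_{n,\ell}$. These two comparisons prove the upper bound.

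For the lower bound, note that $k_*\ge1$ exactly when $\ell r_1\ge1$. With $d=1$ and $\Sigma=1$, we have $R_{n,\ell}\le2\min(1/\ell,r_1)$, so the supremum is at least $1/2$.

Now let $1/r_1\le\ell<\sqrt n$ and take the stated spiked covariance. Then $d\le\|\Sigma\|_F^2\le2d$ and $1\le k_*\le\ell^2$. Therefore
$$R_{n,\ell}\le\sqrt{d/n}+1+4+\sqrt{2d/n}\le8\sqrt{d/n}.$$
On the other hand, $R_{\ell,\ell}\ge\sqrt d/\ell$ and $R_{n,0}\ge\ell r_1\sqrt{d/n}$. The ratio is at least $\frac18\min(\ell r_1,\sqrt n/\ell)$. ∎
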